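# The Worst-Case Price of Equivariant Editing for Sine and Tanh Networks: One Neuron per Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A metanetwork that edits Neural Networks (NNs) should send equivalent inputs to equivalent outputs. The usual way to ensure this is to impose equivariance to neuron permutations and scalings. *How much does this stronger requirement cost?* We consider compact, $k$-dimensional families of input–output pairs of feedforward NNs in which no hidden pre-activation vanishes identically or duplicates another up to symmetry. If equivalent inputs have equivalent outputs, a continuous equivariant map realises the desired output functions exactly, provided each hidden layer has $k$ more neurons than the desired output uses. This holds at every depth, for permutations alone or combined with sign flips or positive scalings. For sine and tanh networks with their sign symmetries, the threshold is sharp in every layer and at all widths, even on inputs with trivial stabiliser. For these activations and irreducible outputs, we also give a necessary and sufficient condition for an individual task to be solvable. Finally, for one fixed irreducible sine or tanh target, Gaussian inputs and bounded outputs, the best $\Lambda$-Lipschitz sign- and permutation-equivariant editor has mean squared error $\Theta(\Lambda^{-(s+1)})$, where $s$ is the least number of spare neurons in a hidden layer.

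## 1 Introduction

Trained NNs are increasingly treated as data. A *metanetwork* reads their parameters and returns either a prediction or new parameters. The second case, *editing*, includes transforming an Implicit Neural Representation (INR) and adapting a model to new data. Since many parameter vectors describe one function, an editor should map equivalent inputs to equivalent outputs.

The prevailing way to enforce this is *equivariance*: permuting the hidden neurons of the input permutes those of the output in the same way [2–5]. Kalogeropoulos, Bouritsas and Panagakis [1] extended the principle to the scaling symmetries of activation functions. Their architecture, ScaleGMN, improved on earlier INR editors, and they left its expressive power open.

Equivariance, however, asks for more than its motivation does, because it ties each output neuron to a particular input neuron. A question therefore arises before any architecture is chosen: *which editing tasks admit a continuous equivariant solution at all?*

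It is well known that an equivariant map cannot tell identical neurons apart. We show that an obstruction persists when all neurons are distinct, and we determine its size. Let the inputs have hidden widths $n_\ell$ and the desired outputs have widths $m_\ell\le n_\ell$. Call a network *clone-free* if no hidden pre-activation is zero or equals another in its layer up to a valid scaling. For sine and tanh networks with sign and permutation symmetries, we prove:

> All compact, clone-free editing tasks of dimension at most $k\in\mathbb N$ have an exact continuous equivariant solution **if and only if** $n_\ell\ge m_\ell+k$ in every hidden layer.

Our results are the following.

- **Sufficiency.** We construct an equivariant editor with $k$ spare neurons per layer, for permutation, sign and positive scaling symmetries (Theorem 5.3). It gives universal approximation of continuous operators on clone-free inputs whose width is large compared with the dimension of the dataset (Corollary 5.4).
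- **Characterisation.** For irreducible sine and tanh outputs, we give a necessary and sufficient condition for a task to be solvable (Theorem 5.5).
- **Necessity.** The bound is sharp for sign-equivariant editing of sine and tanh networks (Theorem 6.1). In most of the range, permutations alone already force it. For ReLU we obtain a linear lower bound when $d\ge3$ inputs feed a layer whose width is a power of two (Theorem 6.3).
- **Average case.** For a fixed irreducible sine or tanh target and bounded outputs, each spare neuron per layer adds one to the exponent with which the error decays in the Lipschitz constant (Theorem 6.4).

## 2 Related work

**Expressive power of metanetworks.** Early results show that metanetworks can simulate the forward pass of their input [2, 5], and [1] adds the backward pass. The closest work is that of Dayan, Eitan and Maron [7]. They prove that permutation-equivariant metanetworks approximate function-space operators when the architecture is sufficiently large and the biases in each layer are distinct. They explicitly exclude the scale-equivariant models [1, 6]. Distinct biases give a continuous ordering of the neurons, which is unavailable on any connected family of inputs along which two neurons exchange places. Our theorems cover such families as well as scalings.

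Tran et al. [9] call a map *quasi-equivariant* if it sends equivalent inputs to equivalent outputs, and ask whether strict equivariance is needed. We measure the gap between the two notions in neurons. CrossGMN [8] processes a teacher together with a student initialisation, and our construction has the same two-network format. That paper also shows that optimal students can depend discontinuously on the teacher, an obstruction that is independent of equivariance.

**Obstructions to equivariance.** Equivariant maps cannot break the symmetries of an input [10, 11]. Continuity adds further restrictions, for instance on canonicalisation [12] and on maps that preserve stabilisers [13]. The Borsuk–Ulam theorems we use are known: see [14] for products of spheres and [15] for automorphisms of binary trees.

**Overparameterisation and identifiability.** Splitting neurons while preserving the function is a classical operation [16]. Şimşek et al. [17] show that one extra neuron per layer connects the permuted copies of a minimum, which is a precursor of our case $k=1$. The count $n-m$ also appears in the connectivity of deleted products of simplices [18]. Our allocation rule borrows the idea of balancing an assignment with prices [19], and our genericity argument follows embedding theory [20]. Identifiability of tanh networks is studied in [21–23]. We include a proof of the version we need and claim no novelty for it.

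## 3 Notation and Preliminaries

**Feedforward networks.** Fix a depth $L\ge2$, the domain $\mathcal X=[0,1]^d$ and an output dimension $c$. For hidden widths $n=(n_1,\dots,n_{L-1})$, with $n_0=d$ and $n_L=c$, let $\Theta_n$ be the space of parameters $\theta=(W_\ell,b_\ell)_{\ell=1}^L$. We set

$$x_0=x,\qquad z_\ell=W_\ell x_{\ell-1}+b_\ell,\qquad x_\ell=\sigma(z_\ell),\qquad u_\theta=z_L .$$

The pre-activations $z^\theta_{\ell,i}$ are regarded as functions on $\mathcal X$. Parameters and functions carry the supremum norm, and $m\le n$ is meant layerwise.

**Symmetries.** The activation $\sigma$ is locally Lipschitz and satisfies $\sigma(qt)=q\sigma(t)$ for all $q\in D$. We consider three groups: $D=\{1\}$ (any such activation), $D=\{\pm1\}$ (e.g. sine and tanh), and $D=\mathbb R_{>0}$ (e.g. ReLU).

The group $G_n$ consists of tuples $g=(g_\ell)$ of generalised permutation matrices with non-zero entries in $D$, where $g_0=g_L=I$. It acts by

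$$W_\ell\mapsto g_\ell W_\ell g_{\ell-1}^{-1},\qquad b_\ell\mapsto g_\ell b_\ell .$$

This sends $z_\ell$ to $g_\ell z_\ell$ and preserves $u_\theta$. We write $\theta\simeq\theta'$ for points of one orbit, and $\bar g$ for the entrywise sign of $g$.

**Non-degenerate networks.** A network is *clone-free* if, in each hidden layer, no pre-activation is the zero function or a $D$-multiple of another. Such a network has trivial stabiliser. A hidden neuron is *idle* if all its outgoing weights vanish.

A sine or tanh network is *irreducible* if it has no idle neuron and, in each hidden layer, all functions $z_{\ell,i}$ and $z_{\ell,i}\pm z_{\ell,j}$ ($i\ne j$) are non-constant. Irreducible networks are clone-free. Almost every sine or tanh network is irreducible (Appendix A.1).

**Tasks and editors.** An *editing task* is a compact set $\mathcal S\subset\Theta_n\times\Theta_m$ such that

$$(\theta,\eta),(\theta',\eta')\in\mathcal S\ \text{ and }\ \theta\simeq\theta'\quad\Longrightarrow\quad\eta\simeq\eta' .$$

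Its *dataset* $\mathcal K$ is its projection to $\Theta_n$. We put $\hat{\mathcal S}=(G_n\times G_m)\mathcal S$. The task is clone-free if all the networks occurring in it are.

Dimension means Hausdorff dimension. For example, the graph over a compact set $\mathcal K$ of a Lipschitz quasi-equivariant map is a task of dimension $\dim\mathcal K$.

An *editor* on $\mathcal K$ is a continuous map $F:G_n\mathcal K\to\Theta_n$ with $F(g\theta)=gF(\theta)$. It *solves* the task if $u_{F(\theta)}=u_\eta$ for all $(\theta,\eta)\in\mathcal S$. Only the function computed by the output is prescribed.

## 4 Unavoidable neurons in sine and tanh networks

Since an editor may choose any representation of the desired function, lower bounds need a property that all representations share.

**Proposition 4.1.** *Let $\sigma\in\{\sin,\tanh\}$ and let $\eta$ be irreducible. Let $\xi$ have the same depth and arbitrary widths, with $u_\xi=u_\eta$. For every hidden neuron $(\ell,j)$ of $\eta$, some neuron $(\ell,i)$ of $\xi$ satisfies $z^\xi_{\ell,i}=\pm z^\eta_{\ell,j}+\mathrm{const}$.*

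These neurons can be detected continuously. Fix a hidden layer and write $\tilde z=z-z(0)$. The $2m_\ell$ functions $\pm\tilde z^\eta_{\ell,j}$ are distinct. Choose $\delta>0$ smaller than half of their least pairwise distance, put $\chi(t)=(1-t/\delta)_+$, and define

$$\Delta_\ell(\xi,\eta)_{ij}=\chi\big(\|\tilde z^\xi_{\ell,i}-\tilde z^\eta_{\ell,j}\|\big)-\chi\big(\|\tilde z^\xi_{\ell,i}+\tilde z^\eta_{\ell,j}\|\big).\tag{1}$$

One $\delta$ serves a whole compact set of irreducible networks. The matrix $\Delta_\ell$ is continuous, and $\Delta_\ell(g\xi,h\eta)=g_\ell\Delta_\ell(\xi,\eta)h_\ell^\top$ for signed permutations $g,h$. Each row has at most one non-zero entry. By Proposition 4.1, *if $u_\xi=u_\eta$, then each column contains an entry $\pm1$.*

## 5 Equivariant editing with spare neurons

**Main idea.** Call the neurons of the desired output $\eta$ *roles*. The editor will have each neuron of $\theta$ copy at most one role, and will divide the outgoing weights of a role among its copies. As the input varies, a neuron may have to change role or sign, and it must be idle while doing so. The aim is to ensure that enough neurons always remain in service. We describe one hidden layer and write $n\ge m$ for $n_\ell,m_\ell$.

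**Challenge 1 – Allocating roles without ordering them.** Let $C\in\mathbb R^{n\times m}$ record how strongly each neuron prefers each role. Put

$$(a_{ij},s_{ij})=\begin{cases}(|C_{ij}|,\;C_{ij})&\text{if }D=\{\pm1\},\\ (C_{ij},\;1)&\text{otherwise.}\end{cases}$$

Given *prices* $p\in\mathbb R^m$, define the *bids* and the *demands*

$$\omega_{ij}(C,p)=s_{ij}\prod_{j'\ne j}\big(a_{ij}-p_j-a_{ij'}+p_{j'}\big)_+,\qquad N_j(C,p)=\sum_i|\omega_{ij}(C,p)| .\tag{2}$$

A neuron bids only for its strictly best role, so each row of $\omega$ has at most one non-zero entry. We call $C$ *tied* if $\omega(C,p)=0$ for some $p$. This takes $n$ coincidences, one per neuron, while only $m-1$ price differences are available to produce them.

**Lemma 5.1.**

*(a) The tied matrices lie in a finite union of linear subspaces of codimension at least $n-m+1$.*

*(b) If $C$ is untied, exactly one price vector $p(C)$ with coordinate sum zero makes all demands equal, and these demands are positive. The maps $p(C)$ and $\omega(C):=\omega(C,p(C))$ are continuous on the untied matrices, and $\omega(\bar gC\bar h^\top)=\bar g\,\omega(C)\bar h^\top$.*

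**Challenge 2 – Changing roles without changing the function.** Given bids with positive demands, let $\rho_{ij}=\omega_{ij}/N_j$ and

$$A^\circ_{ij}=\operatorname{clip}_{[-1,1]}(2n\rho_{ij}),\qquad B^\circ_{ij}=\frac{2n\rho_{ij}-A^\circ_{ij}}{\sum_{i'}|2n\rho_{i'j}-A^\circ_{i'j}|}.\tag{3}$$

Every column has some $|\rho_{ij}|\ge1/n$, so the denominator is at least $1$. The matrix $A^\circ$ copies incoming weights, and $B^\circ$ distributes outgoing weights. A neuron receives outgoing weight only once it is an exact copy of a role, up to sign.

To handle positive scalings, let $y_i\in\mathbb R^J$ be the values of the $i$-th pre-activation at $J$ probe points of $\mathcal X$. For a clone-free task, the probes can be chosen so that these vectors are non-zero and none is a $D$-multiple of another in its layer (Appendix A.2). Set $r_i=\|y_i\|_2$ if $D=\mathbb R_{>0}$, and $r_i=1$ otherwise. With $R=\operatorname{diag}(r_i)$, define

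$$A=R(\theta)A^\circ R(\eta)^{-1},\qquad B=R(\eta)(B^\circ)^\top R(\theta)^{-1}.$$

Doing this in every hidden layer, and setting $A_L=I$ and $B_0=I$, we obtain

$$\mathsf{Write}(\theta,\eta)=\big(A_\ell W^\eta_\ell B_{\ell-1},\ A_\ell b^\eta_\ell\big)_{\ell=1}^L\in\Theta_n .\tag{4}$$

An *affinity* for a task is a family of continuous maps $C_\ell:\hat{\mathcal S}\to\mathbb R^{n_\ell\times m_\ell}$ with $C_\ell(g\theta,h\eta)=\bar g_\ell C_\ell(\theta,\eta)\bar h_\ell^\top$. It is *untied* if all its values are.

**Proposition 5.2.** *Suppose that $D$ is finite or that the task is clone-free. Given an untied affinity, use the bids $\omega(C_\ell)$ in (4). Then $F(\theta)=\mathsf{Write}(\theta,\eta)$, for any $(\theta,\eta)\in\hat{\mathcal S}$, is a well-defined editor that solves the task.*

**Challenge 3 – Avoiding ties on the whole dataset.** Let $\psi(y)$ list all monomials in $y$ of degree less than twice the largest hidden width. If $D=\{\pm1\}$, keep only those of odd degree. Let $\Psi_\ell(\theta)$ have rows $\psi(y_i/r_i)$. For parameter matrices $\Gamma_\ell$, put

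$$C_\ell(\theta,\eta)=\Psi_\ell(\theta)\,\Gamma_\ell\,\Psi_\ell(\eta)^\top .\tag{5}$$

The vectors $y_i$ are the quantities stored at the vertices in the forward-pass simulation of [1, Theorem 5.2]. The price computation and the head (4) are additions to that architecture.

**Expressive power.** We can now state the positive result. All proofs are in Appendix A.

**Theorem 5.3 (one spare neuron per dimension suffices).** *Let $D$ be any of the three groups. Let $\mathcal S\subset\Theta_n\times\Theta_m$ be a clone-free task with*

$$n_\ell\ \ge\ m_\ell+\lfloor\dim\mathcal S\rfloor\qquad\text{for every hidden layer }\ell .$$

*Then, for almost every $(\Gamma_\ell)$, the affinity (5) is untied. In particular, an editor solves $\mathcal S$.*

Thus the same number of spare neurons suffices with or without scaling symmetries. The theorem also applies to operators for which no weight-space description is given in advance.

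**Corollary 5.4 (universality).** *Let $\sigma$ be non-polynomial, let $\mathcal F\subset C(\mathcal X,\mathbb R^c)$ be compact, let $\mathfrak F:\mathcal F\to C(\mathcal X,\mathbb R^c)$ be continuous, and let $\varepsilon>0$. There are widths $m$ with the following property. Suppose $\mathcal K\subset\Theta_n$ is a compact set of clone-free networks with functions in $\mathcal F$, and $n_\ell\ge m_\ell+\lfloor\dim\mathcal K\rfloor$ for all hidden $\ell$. Then some editor satisfies $\|u_{F(\theta)}-\mathfrak F(u_\theta)\|<\varepsilon$ on $\mathcal K$.*

For irreducible sine and tanh outputs, the head (4) can solve every task that any editor can solve.

**Theorem 5.5 (characterisation).** *Let $\sigma\in\{\sin,\tanh\}$, let $D$ be $\{1\}$ or $\{\pm1\}$, and let $m\le n$. A task with irreducible outputs and arbitrary inputs is solvable if and only if it has an untied affinity.*

## 6 The spare neurons are necessary

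The results of this section use only continuity and equivariance, so they hold for metanetworks of any architecture and size.

We say that $\eta$ is *out of reach* on a compact set $\mathcal K$ if the following holds. For each $M$ there is an $\varepsilon>0$ such that every editor with $\|F\|\le M$ on $\mathcal K$ has $\|u_{F(\theta)}-u_\eta\|\ge\varepsilon$ for some $\theta\in\mathcal K$. Every editor is bounded on $\mathcal K$, so the task $\mathcal K\times\{\eta\}$ is then unsolvable.

**Sign symmetries.**

**Theorem 6.1.** *Let $\sigma\in\{\sin,\tanh\}$ and $D=\{\pm1\}$. Let $\theta_0\in\Theta_n$ be clone-free, with at least $k$ idle neurons in hidden layer $\ell$ and with $x_{\ell-1}$ non-constant. Such a network exists for every $0\le k\le n_\ell$. There is a smooth $k$-dimensional torus $\mathcal K$ of clone-free networks, all computing $u_{\theta_0}$, with the following properties.*

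*(a) Every irreducible $\eta\in\Theta_m$ with $m_\ell>n_\ell-k$ is out of reach on $\mathcal K$.*

*(b) If $c=1$ and $\ell=L-1$, every editor has an output with $k$ idle neurons in layer $\ell$.*

*(c) If $k=n_\ell$, then for every editor and all $x,x'\in\mathcal X$, some output function takes equal values at $x$ and $x'$.*

Taking $k=n_\ell-m_\ell+1$ in (a), together with Theorem 5.3, proves the equivalence stated in the introduction.

Parts (b) and (c) need no bound on the output weights. Consider the width-32 sine INRs edited in [1]. On a 32-dimensional family of inputs, no sign-equivariant editor can guarantee even that one chosen pixel comes out brighter than another.

It also follows that spare capacity in the input cannot reliably be put to use.

**Corollary 6.2.** *Let $\sigma\in\{\sin,\tanh\}$ and $D=\{\pm1\}$. Let $\eta\in\Theta_m$ and $\eta'\in\Theta_{m'}$ be irreducible, and let $n\ge m$. The following are equivalent:*

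*(i) $\mathcal K\times\{\eta'\}$ is solvable for every compact set $\mathcal K\subset\Theta_n$ of clone-free networks computing $u_\eta$;*

*(ii) $m'\le m$.*

Condition (ii) does not involve $n$. However wide the representations of a signal are, an editor that must handle all of them can only convert it into signals that need no more neurons in any layer.

**Permutation symmetries.** The obstruction does not depend on sign flips or on idle inputs. Let $\nu(n)$ be the number of ones in the binary expansion of $n$, so that $\nu(n)\le1+\log_2n$.

**Theorem 6.3.** *Consider editors that are only required to be permutation equivariant.*

*(a) Let $\sigma\in\{\sin,\tanh\}$, $n_{\ell-1}\ge2$ and $1\le k\le n_\ell-\nu(n_\ell)$. There is a smooth $k$-dimensional torus of irreducible networks in $\Theta_n$ on which every irreducible $\eta\in\Theta_m$ with $m_\ell>n_\ell-k$ is out of reach.*

*(b) Let $\sigma=\mathrm{ReLU}$, $d\ge3$ and $c=1$, and let $n_1\ge2$ be a power of two. There is a compact manifold of dimension $2(n_1-1)$ in $\Theta_n$, clone-free with respect to positive scalings, on which every editor has an output at distance at least $\varepsilon_0$ from the function $(x^{(1)}-\frac12)_++(x^{(2)}-\frac12)_+$. Here $x^{(1)},x^{(2)}$ are input coordinates and $\varepsilon_0>0$ is an absolute constant.*

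The target in (b) uses two first-layer neurons. So for deep ReLU networks, $k/2-1$ spare neurons can fail in dimension $k=2(n_1-1)$.

**Average-case error.** An editor can confine its failures to a small set by varying rapidly. The next theorem gives the exact rate of this trade-off.

**Theorem 6.4.** *Let $\sigma\in\{\sin,\tanh\}$ and $D=\{\pm1\}$. Let $\eta\in\Theta_m$ be irreducible, $m\le n$, $s=\min_{1\le\ell<L}(n_\ell-m_\ell)$ and $M\ge\|\eta\|$. Let $\mu$ be a non-degenerate Gaussian on $\Theta_n$, or the uniform distribution on a box with the origin in its interior. As $\Lambda\to\infty$,*

$$\inf_F\ \mathbb E_{\theta\sim\mu}\,\|u_{F(\theta)}-u_\eta\|^2=\Theta\big(\Lambda^{-(s+1)}\big).$$

*The infimum is over $\Lambda$-Lipschitz equivariant maps $F:\Theta_n\to\Theta_n$ with $\|F\|\le M$. The implied constants depend on $n,\eta,M$ and $\mu$.*

Without equivariance, a constant map has zero error, so the whole of this error is due to the symmetry constraint.

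**Limitations.** Our construction uses a new head, and we do not claim that an unmodified ScaleGMN attains the threshold. We give no efficient bound on the size of $\psi$ and report no experiments. Sharpness is a worst-case statement: particular tasks, such as the identity, need no spare neurons. For ReLU we have not determined the exact threshold. The error bounds in Theorems 6.1(a) and 6.3(a) depend on the bound on the output weights.

## 7 Conclusion

Equivariance is a stronger requirement than mapping equivalent networks to equivalent networks. On clone-free tasks, one neuron per hidden layer and per dimension of the task makes up the difference, with or without scaling symmetries. For sign-equivariant editing of sine and tanh networks, no smaller number always suffices. Whether allocation layers such as (2) can be trained effectively is left to future work.

## References

[1] I. Kalogeropoulos, G. Bouritsas, Y. Panagakis. Scale equivariant graph metanetworks. NeurIPS, 2024.

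[2] A. Navon et al. Equivariant architectures for learning in deep weight spaces. ICML, 2023.

[3] A. Zhou et al. Permutation equivariant neural functionals. NeurIPS, 2023.

[4] M. Kofinas et al. Graph neural networks for learning equivariant representations of neural networks. ICLR, 2024.

[5] D. Lim et al. Graph metanetworks for processing diverse neural architectures. ICLR, 2024.

[6] V.-H. Tran et al. Monomial matrix group equivariant neural functional networks. NeurIPS, 2024.

[7] A. Dayan, Y. Eitan, H. Maron. On the expressive power of permutation-equivariant weight-space networks. arXiv:2602.01083.

[8] A. Dayan, Y. Eitan, H. Maron. CrossGMN: Graph metanetworks for cross-architecture weight-space transformations. arXiv:2610.01649.

[9] V.-H. Tran, A. Nguyen, B. Guérand, T. N. Vo, T. M. Nguyen. Quasi-equivariant metanetworks. arXiv:2604.23720.

[10] T. Smidt, M. Geiger, B. K. Miller. Finding symmetry breaking order parameters with Euclidean neural networks. Phys. Rev. Research, 2021.

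[11] S.-O. Kaba, S. Ravanbakhsh. Symmetry breaking and equivariant neural networks. Preprint, 2023.

[12] N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.

[13] N. Lin, J. Cen, A. Li, W. Huang, H. Sun. Reducing symmetry increase in equivariant neural networks. arXiv:2608.12010.

[14] E. A. Ramos. Equipartition of mass distributions by hyperplanes. Discrete Comput. Geom., 1996.

[15] M. Gromov. Isoperimetry of waists and concentration of maps. GAFA, 2003.

[16] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks, 2000.

[17] B. Şimşek et al. Geometry of the loss landscape in overparameterized neural networks: Symmetries and invariances. ICML, 2021.

[18] I. Bárány, S. B. Shlosman, A. Szűcs. On a topological generalization of a theorem of Tverberg. J. London Math. Soc., 1981.

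[19] F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. Algorithmica, 1998.

[20] T. Sauer, J. A. Yorke, M. Casdagli. Embedology. J. Stat. Phys., 1991.

[21] H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. Neural Networks, 1992.

[22] C. Fefferman. Reconstructing a neural net from its output. Rev. Mat. Iberoamericana, 1994.

[23] V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. Adv. Math., 2021.

[24] J. Ax. On Schanuel's conjectures. Ann. of Math., 1971.

[25] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.

## A Deferred Proofs

### A.1 Unavoidable neurons

We use two published results.

- **Ax [24].** If analytic germs $y_1,\dots,y_N$ in one variable ($N\ge1$) are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.
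- **Sussmann [21].** If $\varphi_1,\dots,\varphi_N$ are non-constant real affine functions, no two equal up to sign, then $1,\tanh\varphi_1,\dots,\tanh\varphi_N$ are linearly independent.

**Lemma A.1.** *Let $\sigma\in\{\sin,\tanh\}$, and let $f_1,\dots,f_r$ be layer-$\ell$ pre-activations of possibly different networks. Suppose that $f_1$ and all $f_1\pm f_i$ ($i\ge2$) are non-constant. If $\sum_i\gamma_i\sigma(f_i)$ is constant, then $\gamma_1=0$.*

*Proof.* All functions involved are real analytic on $\mathbb R^d$. Restrict them to a line on which $f_1$ and the $f_1\pm f_i$ remain non-constant, and call its coordinate $x$. Place the networks side by side.

For $j\le\ell$, the layer-$j$ pre-activations generate, modulo constants, a finitely generated torsion-free abelian group. Choose a basis $h_j=(h_{j,a})_a$ consisting of integer combinations of these pre-activations. Put $t_{j,a}=e^{\kappa h_{j,a}}$, where $\kappa=\sqrt{-1}$ for sine and $\kappa=2$ for tanh.

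Each layer-$j$ pre-activation has the form $\langle v,h_j\rangle+\beta$ with $v$ integral and $\beta$ real. Its activation is therefore a rational function of $t_j$. Hence the entries of $h_1$ lie in $\mathbb C(x)$, and those of $h_{j+1}$ lie in $\mathbb C(t_j)$.

We claim that $x$ and the entries of $t_1,\dots,t_j$ are algebraically independent over $\mathbb C$. This holds for $j=0$; assume it for $j-1$. Consider a relation $\sum_{j'\le j}\langle\lambda_{j'},h_{j'}\rangle=\mathrm{const}$ with rational coefficients. Its summands are rational functions of disjoint blocks of independent variables, so each is constant. By the choice of bases, every $\lambda_{j'}$ vanishes.

Let $N$ be the total number of entries of $h_1,\dots,h_j$; the case $N=0$ is trivial. By Ax's theorem, the functions $\kappa h_{j',a}$ and $t_{j',a}$ generate a field of transcendence degree at least $N+1$. This field lies in $\mathbb C(x,t_1,\dots,t_j)$, which has $N+1$ generators. The claim follows.

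Write $f_i=\langle v_i,h_\ell\rangle+\beta_i$, so that $v_1\ne0$ and $v_i\ne\pm v_1$ for $i\ge2$. By the claim, the assumed relation is an identity of rational functions in $t_\ell$. It therefore persists when $h_\ell$ is replaced by an arbitrary real vector. Along a generic line we get

$$\sum_i\gamma_i\sigma(\alpha_i\tau+\beta_i)=\mathrm{const}\quad(\tau\in\mathbb R),\qquad\alpha_1\ne0,\quad\alpha_i\ne\pm\alpha_1\ (i\ge2).$$

For sine, the frequency $|\alpha_1|$ occurs only once, so $\gamma_1=0$. For tanh, merge terms that agree up to sign and apply Sussmann's result. ∎

*Proof of Proposition 4.1.* Say that a neuron of $\eta$ is *matched* if the conclusion holds for it. The output neurons are matched because $u_\xi=u_\eta$.

Suppose that layer $\ell+1$ is matched, and consider the neuron $(\ell,j)$. It has a non-zero weight to some neuron $(\ell+1,j')$, and $z^\eta_{\ell+1,j'}\mp z^\xi_{\ell+1,i'}$ is constant for some $i'$. This is a linear relation among the layer-$\ell$ activations of the two networks, in which $\sigma(z^\eta_{\ell,j})$ has a non-zero coefficient. If $(\ell,j)$ were unmatched, irreducibility would give the hypotheses of Lemma A.1 with $f_1=z^\eta_{\ell,j}$, a contradiction. ∎

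**Lemma A.2.** *A sine or tanh network is irreducible if all its weights are positive and each $W_\ell$, $\ell<L$, has pairwise distinct rows.*

*Proof.* No neuron is idle. Suppose that $1$ and the entries of $x_{\ell-1}$ are linearly independent, as they are for $\ell=1$. Then $z_{\ell,i}$ and $z_{\ell,i}\pm z_{\ell,j}$ are non-constant. By Lemma A.1, $1$ and the entries of $x_\ell$ are linearly independent, and the induction continues. ∎

In particular, the *reference network*, with $W_\ell(i,j)=i$ and zero biases, is irreducible. Its irreducibility is witnessed by the non-vanishing of finitely many analytic functions of the parameters, namely weights and differences of point values. Hence almost every network is irreducible.

### A.2 Construction of the editor

*Proof of Lemma 5.1.* Bids depend only on price differences, so we may normalise $\sum_jp_j=0$.

(a) Suppose $\omega(C,p)=0$. In row $i$, let $j$ maximise $a_{ij}-p_j$. Since $\omega_{ij}=0$, either $C_{ij}=0$, or $\pm C_{ij}-p_j=\pm C_{ij'}-p_{j'}$ for some $j'\ne j$ and some signs.

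Thus $(C,p)$ satisfies one of finitely many systems of $n$ linear equations. The equations of a system are independent, because the $i$-th involves row $i$ of $C$ non-trivially and no other row. The solution space has dimension $nm+(m-1)-n$. Its projection to $\mathbb R^{n\times m}$ has codimension at least $n-m+1$.

(b) The case $m=1$ is immediate, so let $m\ge2$. Put $Q=\max a_{ij}-\min a_{ij}$. By (2),

$$p_j-p_{j'}\ge Q\ \text{ for some }j'\ne j\quad\Longrightarrow\quad N_j(C,p)=0.\tag{6}$$

*Existence.* For $w$ in the probability simplex of $\mathbb R^m$, set $p=-m(Q+1)w$. The total demand is positive because $C$ is untied. So $w\mapsto(N_j/\sum_{j'}N_{j'})_j$ is a continuous self-map of the simplex.

If $w_j=0$, then some $w_{j'}\ge1/m$, and (6) gives $N_j=0$. The map therefore sends every face into itself. Such a map is surjective, by a standard consequence of Brouwer's theorem. A preimage of the barycentre gives equal, positive demands.

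*Uniqueness.* Let $p\ne p'$ be normalised solutions, with common demands $N,N'>0$. Then $p'-p$ is not constant. Let $j$ maximise its entries and let $j'$ minimise them.

On passing from $p$ to $p'$, no factor of $|\omega_{ij}|$ increases, and the factor indexed by $j'$ strictly decreases whenever it is positive. Hence $N'<N$. Exchanging $p$ and $p'$ gives $N<N'$, a contradiction.

*Continuity and equivariance.* By (6), $p(C)$ is locally bounded. If $C_t\to C$ among untied matrices, every limit point of $p(C_t)$ equalises the demands of $C$, and so equals $p(C)$.

Replacing $C$ by $\bar gC\bar h^\top$, and permuting the prices accordingly, replaces $\omega$ by $\bar g\omega\bar h^\top$. Uniqueness gives the last assertion. ∎

**Choice of probes.** For one clone-free network, finitely many points witness that its pre-activations are non-zero and are not $D$-multiples of one another. The same points work on a neighbourhood of that network, and adding points does no harm. By compactness, one finite set works for all networks in a clone-free task, and hence for their orbits.

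*Proof of Proposition 5.2.* *The function is preserved.* Suppose $B^\circ_{ij}\ne0$. Then $A^\circ_{ij}=\operatorname{sign}B^\circ_{ij}$, this sign belongs to $D$, and the other entries in row $i$ of $A^\circ$ vanish. So for every $z\in\mathbb R^m$,

$$\sum_iB^\circ_{ij}\,\sigma\big((A^\circ z)_i\big)=\sum_i|B^\circ_{ij}|\,\sigma(z_j)=\sigma(z_j).$$

The diagonal entries of $R$ belong to $D$, so $R$ commutes with $\sigma$. Therefore $B\sigma(Az)=\sigma(z)$. By induction on $\ell$, the pre-activations of the network (4) are $A_\ell z^\eta_\ell$. At $\ell=L$ this is $u_\eta$.

*Symmetries.* We have $R(g\theta)=gR(\theta)\bar g^\top$, and likewise for $\eta$. By Lemma 5.1, the action of $(g,h)$ multiplies $A^\circ$ and $B^\circ$ by $\bar g$ on the left and by $\bar h^\top$ on the right. Hence $A\mapsto gAh^{-1}$ and $B\mapsto hBg^{-1}$. Substituting in (4) gives

$$\mathsf{Write}(g\theta,h\eta)=g\,\mathsf{Write}(\theta,\eta).$$

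By the definition of a task, all $\eta$ paired with a given $\theta$ in $\hat{\mathcal S}$ are equivalent. So $F$ is well defined and equivariant.

*Continuity.* The map $\mathsf{Write}$ is continuous on $\hat{\mathcal S}$. Let $\theta_t\to\theta$ in $G_n\mathcal K$, and write $\theta_t=g_t\theta'_t$ with $(\theta'_t,\eta_t)\in\mathcal S$. Every subsequence has a further subsequence along which $\bar g_t$ is constant and $(\theta'_t,\eta_t)$ converges to some $(\theta',\eta)\in\mathcal S$.

Along it, $g_t=R(\theta_t)\bar g_tR(\theta'_t)^{-1}$ converges layerwise to some $g\in G_n$ with $\theta=g\theta'$. Thus

$$F(\theta_t)=g_t\mathsf{Write}(\theta'_t,\eta_t)\longrightarrow g\,\mathsf{Write}(\theta',\eta)=F(\theta).\qquad∎$$

**Lemma A.3.** *Let $\mathcal S$ be a compact metric space with $\dim\mathcal S<e$, where $e$ is an integer. Let $\zeta\mapsto T_\zeta$ be a Lipschitz family of surjective linear maps $\mathbb R^N\to\mathbb R^e$, indexed by $\mathcal S$. Then almost every $\Gamma\in\mathbb R^N$ satisfies $T_\zeta\Gamma\ne0$ for all $\zeta\in\mathcal S$.*

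*Proof.* By homogeneity, it suffices to consider the unit ball. By compactness, the $e$-th singular value of $T_\zeta$ is bounded away from zero. So the part of the ball where $\|T_\zeta\Gamma\|\le\delta$ has volume $O(\delta^e)$, uniformly in $\zeta$.

Cover $\mathcal S$ by countably many subsets of diameters $\delta_a$, and pick a point $\zeta_a$ in each. If $T_\zeta\Gamma=0$ for some $\zeta$ in the $a$-th set, then $\|T_{\zeta_a}\Gamma\|=O(\delta_a)$. The exceptional set therefore has volume $O(\sum_a\delta_a^e)$. Since $\dim\mathcal S<e$, this can be made arbitrarily small. ∎

*Proof of Theorem 5.3.* We have $\Psi_\ell(g\theta)=\bar g_\ell\Psi_\ell(\theta)$, so (5) is an affinity.

The points $y_i/r_i$ of a layer are distinct. If $D=\{\pm1\}$, all the points $\pm y_i$ are distinct. Polynomials of degree less than $N$ interpolate arbitrary data at $N$ distinct points, and the odd part of an interpolant of odd data is again an interpolant. Hence $\Psi_\ell(\theta)$ and $\Psi_\ell(\eta)$ have full row rank on $\mathcal S$.

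It follows that $\Gamma_\ell\mapsto C_\ell(\theta,\eta)$ is surjective. This linear map is Lipschitz in $(\theta,\eta)\in\mathcal S$, because $\sigma$ is locally Lipschitz and the $r_i$ are bounded away from zero.

Put $e=n_\ell-m_\ell+1$, so that $e>\dim\mathcal S$. Each subspace in Lemma 5.1(a) lies in the kernel of a linear surjection onto $\mathbb R^e$. Compose this surjection with $\Gamma_\ell\mapsto C_\ell$ and apply Lemma A.3. For almost every $\Gamma_\ell$, the matrix $C_\ell$ avoids all of these finitely many subspaces on $\mathcal S$.

Being untied is invariant under the group actions, so the affinity is untied on $\hat{\mathcal S}$. Proposition 5.2 completes the proof. ∎

*Proof of Corollary 5.4.* Networks of depth two are dense in $C(\mathcal X,\mathbb R^c)$ [25]. Composing them with approximations of the identity gives density at depth $L$.

By compactness, there are depth-$L$ network functions $f_1,\dots,f_N$ such that the open sets $\{f\in\mathcal F:\|\mathfrak F(f)-f_a\|<\varepsilon/2\}$ cover $\mathcal F$. A subordinate partition of unity $(\lambda_a)$ gives $\|\mathfrak F(f)-\sum_a\lambda_a(f)f_a\|<\varepsilon/2$. By the Stone–Weierstrass theorem, we may replace each $\lambda_a$ by a polynomial in finitely many point values of $f$, keeping the error below $\varepsilon$.

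Place the hidden layers of the $f_a$ side by side. Working upwards, delete neurons with zero pre-activation and merge neurons whose pre-activations are $D$-multiples of each other, compensating in the next layer. If a layer becomes empty, insert an idle neuron with pre-activation $1$. The $f_a$ now share clone-free hidden layers, of some widths $m$, and differ only in their last affine layer.

Let $\Phi(\theta)$ have these hidden layers, and let its last layer be the combination of theirs with coefficients $\lambda_a(u_\theta)$. The map $\Phi$ is invariant and is Lipschitz on $\mathcal K$. Its graph is therefore a clone-free task of dimension $\dim\mathcal K$, and Theorem 5.3 applies. ∎

*Proof of Theorem 5.5.* Sufficiency is Proposition 5.2.

Conversely, let $F$ solve the task. Put $C_\ell(\theta,\eta)=\Delta_\ell(F(\theta),\eta)$, taking entrywise absolute values if $D=\{1\}$. This is an affinity by Section 4.

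Given prices $p$, let $j$ be a cheapest role. Some row $i$ has $a_{ij}=1$ and $a_{ij'}=0$ for all $j'\ne j$. Every factor of $|\omega_{ij}|$ is then at least $1$, so $C_\ell$ is untied. ∎

### A.3 Topological obstructions

We use the following standard form of the mod 2 Euler class argument.

> Let a finite group $H$ act smoothly and freely on a closed manifold $\mathcal T$, and linearly on a vector space $V$ of the same dimension. Suppose that some smooth equivariant map $\mathcal T\to V$ has exactly one orbit of zeros, all non-degenerate. Then every continuous equivariant map $\mathcal T\to V$ has a zero.

Indeed, equivariant maps are sections of the vector bundle $(\mathcal T\times V)/H$ over $\mathcal T/H$. All smooth sections transverse to the zero section have the same number of zeros modulo 2. A continuous section without zeros could be approximated by a smooth one without zeros.

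**Lemma A.4.** *Let $f:(\mathbb R/2\pi\mathbb Z)^k\to\mathbb R^k$ be continuous. Suppose that adding $\pi$ to $t_i$ negates $f_i$ and preserves the other coordinates. Then $f$ has a zero.*

*Proof.* The map $(\cos t_1,\dots,\cos t_k)$ has the same symmetry. Its $2^k$ zeros are non-degenerate and form one orbit of the free action of $(\mathbb Z/2)^k$. ∎

For permutations, take a forest of perfect binary trees with $n$ leaves and $n-k$ trees. It has $k$ pairs of siblings. Let $H$ be the product of the automorphism groups of the trees, which has order $2^k$.

Let $\mathcal T_r\cong(S^r)^k$ be the set of assignments of a unit vector $e_v\in\mathbb R^{r+1}$ to each non-root node, with siblings receiving opposite vectors. For a leaf $i$, put

$$P_i=\sum_v4^{-\operatorname{depth}(v)}e_v,$$

where $v$ ranges over the non-root nodes on the path from the root to $i$. We need three properties.

- Every leaf has $\|P_i\|_2<1/3$.
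- Distinct leaves of one tree have distinct $P_i$. If their paths first differ at depth $j$, the distance is at least $2\cdot4^{-j}(1-\frac13)$.
- For siblings $v,v'$, the means of $P_i$ over the leaves below $v$ and below $v'$ differ by $2\cdot4^{-\operatorname{depth}(v)}e_v$. In particular, $e\mapsto P$ is a smooth embedding.

**Lemma A.5.** *Every continuous $H$-equivariant map $\mathcal T_r\to(\mathbb R^r)^n$ takes some value that is constant on the leaves of each tree.*

*Proof.* The action on $\mathcal T_r$ is free. Indeed, a non-trivial automorphism sends a moved node of least depth to its sibling, and $e_v\ne-e_v$.

Let $V$ be $(\mathbb R^r)^n$ modulo the vectors that are constant on each tree. It has dimension $rk$. Map $\mathcal T_r$ to $V$ by taking the first $r$ coordinates of each $P_i$. By the third property above, this map is, up to a linear isomorphism, the projection of each of the $k$ spheres onto its first $r$ coordinates. It has $2^k$ non-degenerate zeros, which form one orbit. ∎

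**Scores.** For an irreducible $\eta$ and a fixed hidden layer $\ell$, define

$$\phi_i(\xi)=\sum_jj\,\Delta_\ell(\xi,\eta)_{ij}.$$

This is continuous and satisfies $\phi(g\xi)=g_\ell\phi(\xi)$. By Section 4,

$$u_\xi=u_\eta\quad\Longrightarrow\quad\{1,\dots,m_\ell\}\subseteq\{|\phi_i(\xi)|:i\le n_\ell\}.\tag{7}$$

*Proof of Theorem 6.1.* To see that $\theta_0$ exists, use the reference network up to layer $\ell$. Give the later layers zero weights and biases $1,2,3,\dots$. All neurons of layer $\ell$ are then idle.

Now let $\theta_0$ be any network as in the statement. After relabelling, neurons $1,\dots,k$ of layer $\ell$ are idle and $x_{\ell-1,1}$ is non-constant. Define $\theta(t)$ by changing the incoming parameters of these neurons so that

$$z_{\ell,i}=\varrho_i\,(x_{\ell-1,1}\cos t_i+\sin t_i),\qquad i\le k.$$

Choose distinct radii $\varrho_i>0$ such that no other pre-activation of the layer lies on these circles. Only finitely many radii are excluded. The circles are disjoint, symmetric under negation, and avoid zero, and all other pre-activations are unchanged.

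Thus $\mathcal K=\{\theta(t)\}$ is an embedded torus of clone-free networks computing $u_{\theta_0}$. Since neuron $i$ is idle, flipping its sign is the same as adding $\pi$ to $t_i$.

(a) Apply Lemma A.4 to $f_i(t)=\phi_i(F(\theta(t)))$. Some output lies in the closed set

$$\mathcal E=\{\xi\in\Theta_n:\phi_1(\xi)=\dots=\phi_k(\xi)=0\}.$$

On $\mathcal E$, at most $n_\ell-k<m_\ell$ scores are non-zero, so $u_\xi\ne u_\eta$ by (7). Hence $\|u_\xi-u_\eta\|$ is bounded below by some $\varepsilon>0$ on the compact set $\mathcal E\cap\{\|\xi\|\le M\}$.

(b) Apply Lemma A.4 with $f_i(t)$ equal to the single outgoing weight of neuron $i$ in $F(\theta(t))$.

(c) Apply Lemma A.4 with $f_i(t)=x_{\ell,i}(x)-x_{\ell,i}(x')$, evaluated in the network $F(\theta(t))$. At a zero, the whole of layer $\ell$ agrees at $x$ and $x'$, and so does the output. ∎

*Proof of Corollary 6.2.* Suppose $m'\le m$. Let $C_\ell(\theta,\eta')$ consist of the first $m'_\ell$ columns of $\Delta_\ell(\theta,\eta)$. Extend it by $C_\ell(\theta,h\eta')=C_\ell(\theta,\eta')h_\ell^\top$, which is unambiguous because $\eta'$ has trivial stabiliser.

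Each row has at most one non-zero entry and each column contains $\pm1$. As in the proof of Theorem 5.5, this affinity is untied, so Proposition 5.2 applies.

Suppose instead that $m'_\ell>m_\ell$. Pad $\eta$ to widths $n$ with idle neurons that have zero incoming weights and distinct positive biases. The result is clone-free and computes $u_\eta$. Apply Theorem 6.1(a) to the target $\eta'$ with $k=n_\ell-m_\ell$. ∎

*Proof of Theorem 6.3.* (a) Starting from its binary expansion and repeatedly splitting a summand in half, write $n_\ell$ as a sum of $n_\ell-k$ powers of two. Take the corresponding forest, and let $\tau_i\in\{1,\dots,n_\ell-k\}$ be the index of the tree containing leaf $i$.

For $e\in\mathcal T_1$, modify the reference network by replacing row $i$ of $W_\ell$ with

$$(\tau_i+P_{i,1},\ 1+P_{i,2},\ 1,\dots,1).$$

These rows are positive and distinct, so the network is irreducible by Lemma A.2. All columns of $W_{\ell+1}$ are equal and the biases vanish. We therefore obtain an $H$-equivariant embedding of the torus $\mathcal T_1$ in $\Theta_n$.

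Apply Lemma A.5 to $\phi\circ F$. Some output lies in the closed set of networks whose scores are constant on each tree. On this set, $|\phi_i|$ takes at most $n_\ell-k<m_\ell$ values. We conclude by (7) and compactness, as before.

(b) Use a single tree with $n_1$ leaves, and $e\in\mathcal T_2$. Let row $i$ of $W_1$ be $(1,\dots,1)+(P_i,0,\dots,0)$. Keep the reference weights in the other layers and set every bias to $1$. This is an equivariant embedding of a manifold of dimension $2(n_1-1)$.

The first-layer pre-activations have distinct slopes and equal biases, so no two are proportional. In each later hidden layer, the pre-activations have the form $iS+1$ with $S$ non-constant, so again no two are proportional. Thus the networks are clone-free.

Apply Lemma A.5 to the first two columns of the output's first weight matrix. At some input, both columns are multiples of the all-ones vector. The output function is then constant along some direction in the $(x^{(1)},x^{(2)})$-plane.

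Fix the remaining coordinates. Consider the continuous functions on $[0,1]^2$ that are constant, in the interior, along some direction. They form a closed set in the supremum norm, because the set of unit directions is compact. The target is not in this set, since its gradient is $(1,0)$ on one open region and $(0,1)$ on another. Let $\varepsilon_0$ be its distance from the set. ∎

### A.4 Average-case error

*Proof of Theorem 6.4.* **Lower bound.** Choose a hidden layer $\ell$ with $n_\ell-m_\ell=s$, and put $k=s+1$. For $i\le k$, let $w_i$ collect the incoming weights, bias and outgoing weights of neuron $(\ell,i)$. These blocks are disjoint and have dimension at least two. Flipping neuron $i$ negates $w_i$ and changes nothing else.

Let $\mu_0$ be uniform on a product of small centred Euclidean balls, one for each $w_i$ and one for the remaining parameters. Then $\mu\ge c_0\mu_0$ for some $c_0>0$.

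Draw $\theta\sim\mu_0$. Independently for each $i\le k$, draw $w'_i$ uniformly among the vectors orthogonal to $w_i$ with the same length. Define $\theta(t)$ by replacing each $w_i$ with $w_i\cos t_i+w'_i\sin t_i$. By rotational invariance, $\theta(t)\sim\mu_0$ for each fixed $t$.

For every draw, Lemma A.4 gives a point $t^*$ with $F(\theta(t^*))\in\mathcal E$, as in the proof of Theorem 6.1(a). The error at $t^*$ is at least $\varepsilon=\varepsilon(n,\eta,M)>0$.

The map $\xi\mapsto u_\xi$ is Lipschitz on $\{\|\xi\|\le M\}$, so the error is $O(\Lambda)$-Lipschitz in $t$, uniformly over the draws. For $\Lambda\ge1$, it is therefore at least $\varepsilon/2$ on a fraction $\Omega(\Lambda^{-k})$ of the torus. Averaging over $t$ and over the draw gives a mean squared error of $\Omega(\Lambda^{-k})$ under $\mu_0$, and hence under $\mu$.

**Upper bound.** For $y\in\mathbb R^{n_\ell}$, sort the absolute values of its entries as $v_1\ge\dots\ge v_{n_\ell}$, and put $v_{n_\ell+1}=0$. Call the differences $v_a-v_{a+1}$ the *gaps* of $y$. Let $Y_\ell$ be the set of $y\in[-n_\ell,n_\ell]^{n_\ell}$ having at least $m_\ell$ gaps of size at least $1$. It is compact and invariant under signed permutations.

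*Step 1: a fixed Lipschitz map.* For $y\in Y_\ell$, the matrix $C_{ij}=jy_i$ is untied. To see this, fix $p$. The upper envelope of the lines $t\mapsto jt-p_j$ has at most $m_\ell-1$ breakpoints, whereas the $|y_i|$ take at least $m_\ell$ distinct non-zero values. So some non-zero $|y_i|$ has a unique best role, and its bid is non-zero.

By Lemma 5.1, the equalising prices are a continuous invariant function on $Y_\ell$. Approximate this function uniformly by a polynomial, and average the polynomial over signed permutations. If the approximation is close enough, all demands stay positive on an invariant open neighbourhood $U_\ell$ of $Y_\ell$.

With these prices, (3) and (4) define a locally Lipschitz equivariant map $\prod_\ell U_\ell\to\Theta_n$. Its values compute $u_\eta$, because that part of Proposition 5.2 uses only positivity of the demands. Its values have norm at most $\|\eta\|$, because each row of $A^\circ$ and of $B^\circ$ has at most one non-zero entry, of modulus at most $1$.

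Multiply this map by an invariant Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $\prod_\ell Y_\ell$ and compactly supported in $\prod_\ell U_\ell$. Extending by zero gives a globally Lipschitz equivariant map $E$ with $\|E\|\le M$.

*Step 2: amplifying gaps.* For $0<\delta\le1$, let $\alpha_\delta(y)$ keep the signs of $y$ and the order of its absolute values, but replace each gap $\gamma$ by $\min(1,\gamma/\delta)$. Zero gaps remain zero, so this is well defined, continuous and equivariant. It is $O(1/\delta)$-Lipschitz on each of the finitely many convex cones with fixed signs and order, and hence globally.

Define

$$F_\delta(\theta)=E\big(\alpha_\delta(b_1),\dots,\alpha_\delta(b_{L-1})\big).$$

This map is equivariant and $O(1/\delta)$-Lipschitz, and its error is uniformly bounded. It computes $u_\eta$ exactly unless some $b_\ell$ has at least $n_\ell-m_\ell+1$ gaps smaller than $\delta$.

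Once the signs and the order are fixed, the gaps are linearly independent linear forms in $\theta$. Under $\mu$, any such family of forms has a bounded joint density. A union bound shows that the failure probability is $O(\sum_\ell\delta^{n_\ell-m_\ell+1})=O(\delta^{s+1})$. Taking $\delta$ to be a suitable constant multiple of $1/\Lambda$ completes the proof. ∎
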